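\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\step}{\mathrm{Step}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\emin}{e_{\min}}
\newcommand{\emax}{e_{\max}}
\newcommand{\round}[1]{\lceil #1\rfloor}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{A Short Proof of Memorization and Universal Approximation\\
under Floating-Point Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
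Classical theorems on the expressive power of neural networks ignore rounding and
overflow. Park, Hwang, Lee, and Park proved that $\relu$ and $\step$ networks can
still memorize finite datasets and approximate continuous functions, with the
classical numbers of parameters, when every operation is a floating-point
operation. Their proof for $\relu$ rests on a long case analysis showing that
certain subtractions are exact. In this work, we give a short proof that needs no
such analysis. We compute a threshold by two $\relu$ neurons in series, which works
because rounding never moves a number across a floating-point number. One argument
covers bounded and unbounded exponents. It keeps the original depths and the
absence of overflow, uses about half as many parameters for $\relu$, and removes
the restriction on the input dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Over the reals, neural networks approximate all continuous functions on a cube
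\cite{cybenko89,hornik89}, at rates governed by the modulus of continuity
\cite{yarotsky18}, and they fit $n$ input/output pairs using $O(n)$ parameters
\cite{baum88,yun19}. Park, Hwang, Lee, and Park \cite{park24} carried these
statements over to floating-point arithmetic. Their main result
\cite[Theorems 10 and 11]{park24} concerns $\relu$ networks in formats with a
bounded exponent, such as those of IEEE 754. It says that, in dimension $d$, four
layers and $O(d)$ parameters per data point or grid cell suffice, and that no
intermediate value overflows.

Later works have widened the setting. General activation functions and summation
orders are treated in \cite{hwang25,park26} through a theory of distinguishable
inputs, and interval semantics is treated in \cite{hwang25interval}. These works
develop additional machinery for their generality, and their main theorems concern
representability rather than the number of parameters. For $\relu$, the minimum
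depth for representing all floating-point functions is shown to be three in
\cite{park26depth}.\footnote{We know \cite{park26depth} only from its abstract,
which states no parameter count, and we make no comparison with its proofs.}

The difficulty in \cite{park24} lies in computing a threshold with $\relu$. The
construction there is built around the left side of the real identity
\begin{equation}\label{eq:identity}
\relu(v+1)-\relu(v)=\relu\big(1-\relu(-v)\big).
\end{equation}
That side depends on cancellation, and it returns $0$ instead of $1$ once $v+1$
rounds to $v$. The input is therefore first confined to a small range by another
$\relu$, and the operations on that range are proved to be exact. This takes
Sterbenz's lemma, four further arithmetic lemmas, and five main cases, each with
its own subdivision of the inputs and its own representability checks
\cite[Lemmas 13 and 23--27]{park24}.

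\subsection{Summary of contribution}

We reprove all eight memorization and approximation theorems of \cite{park24},
starting from the definition of rounding. Three changes make the proof short.

\begin{itemize}
\item We use the right side of \eqref{eq:identity}. For $v\ge0$, its inner neuron
outputs zero and there is nothing to round. For $v\le-1$, only an inequality is
needed, and rounding preserves it.
\item To separate neighboring inputs, the smallest positive number $\eta$ must be
scaled up to $1$, and doing so directly would overflow on other inputs. With a
$p$-bit significand and largest exponent $\emax$, we have
$1/\eta=2^{p-1}\cdot2^{\emax}$. We apply the small factor before the outer $\relu$
and the large factor after it, when only two values remain. The same two weights
serve every threshold, so no cases arise (Lemma~\ref{lem:threshold}).
\item On each grid cell, we output the floating-point number nearest to the
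midrange of the target function. The triangle inequality then replaces the
compactness argument of \cite[Lemmas 18 and 19]{park24}.
\end{itemize}

The overall scheme, a weighted sum of box indicators, is classical and is also the
scheme of \cite{park24}. Nested $\relu$s are a known way to build bumps and
interval tests in exact arithmetic; see, e.g., \cite{baader20} and
\cite[Appendix B]{le26}. It is also standard that subnormal numbers keep a nonzero
difference from rounding to zero \cite{goldberg91}, and a floating-point zero test
made of $\relu$s appears in \cite{chakrabarti26}. Our contribution is to show that
these devices, with the scaling above, replace the entire exactness analysis.

\subsection{Organization}

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:results} states the
results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussions}
gives two extensions on which the main proof does not depend, and
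Section~\ref{sec:conclusion} concludes.

\section{Problem setup and notations}\label{sec:setup}

\subsection{Notations}

We follow the model of \cite{park24}. Let $[n]=\{1,\dots,n\}$,
$\relu(x)=\max\{x,0\}$, and $\step(x)=\ind{x\ge0}$. For a continuous
$f^*:[0,1]^d\to\R$, put
\[
\omega_{f^*}(\delta)=\sup_{\|\bx-\bx'\|_\infty\le\delta}|f^*(\bx)-f^*(\bx')|,
\qquad
\omega_{f^*}^{-1}(\varepsilon)=\sup\{\delta\ge0:\omega_{f^*}(\delta)\le\varepsilon\}.
\]

\subsection{Floating-point numbers}

For $p,q\in\N$, let $\emax=2^{q-1}-1$ and $\emin=1-\emax$. The formats with
unbounded and bounded exponent are
\begin{align*}
\F_p&=\{m\,2^{e-p}: m,e\in\mathbb Z,\ |m|<2^{p+1}\},\\
\F_{p,q}&=\{m\,2^{e-p}: m,e\in\mathbb Z,\ |m|<2^{p+1},\ \emin\le e\le\emax\}.
\end{align*}
We write $\F$ for either one and call its elements \emph{floats}. For $\F_{p,q}$ we
assume only that $1\le p\le\emax-2$, which forces $\emin\le-2$. Its largest element
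is $\Omega=(2-2^{-p})2^{\emax}$. Its smallest positive element is
$\eta=2^{\emin-p}$, and every float is an integer multiple of $\eta$. For $\F_p$ we
set $\Omega=\infty$ and $\eta=0$. In both cases, let
\[
R=2^{-p}\,\Omega\ \ (\ge4),\qquad \D=\F\cap[-R,R].
\]

A float $t$ is \emph{isolated} if there is a power of two $\gamma_t\in\F$ such that
$|x-t|\ge\gamma_t$ for all floats $x\ne t$. In $\F_{p,q}$ every float is isolated,
and we always take $\gamma_t=\eta$. In $\F_p$ every nonzero float is isolated,
since $0$ is the only accumulation point of $\F_p$.

For $\X\in\{\F,\D\}$, a \emph{box} in $\X^d$ is a set
$(J_1\times\dots\times J_d)\cap\X^d$, where each $J_j$ is a nonempty real interval,
possibly unbounded or a single point. Under $\F_p$, we require that $0$ is not an
endpoint of any $J_j$.

\subsection{Floating-point operations}

The rounding $\round{v}$ of $v\in\R$ is the nearest float, with ties going to the
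float whose last significand bit is zero. The one exception is \emph{overflow}:
under $\F_{p,q}$, if $|v|\ge\Omega'=\Omega+2^{\emax-p-1}$, then $\round v$ is the
infinity with the sign of $v$. We put $a\oplus b=\round{a+b}$,
$a\ominus b=\round{a-b}$, and $a\otimes b=\round{ab}$. A sum $\bigoplus$ is
evaluated from left to right.

\subsection{Neural networks}

A neuron reads a prescribed subsequence $x_{i_1},\dots,x_{i_k}$ of the outputs of
the preceding layer and computes
\[
(w_1\otimes x_{i_1})\oplus\dots\oplus(w_k\otimes x_{i_k})\oplus b
\]
from left to right. The weights $w_j$ and the optional bias $b$ are floats. A
\emph{$\sigma$ network} applies $\sigma$ to every neuron outside the last layer,
which has a single neuron. The input is not counted as a layer. The
\emph{parameters} $\theta$ of a network $f_\theta$ are all its weights and biases,
and its \emph{architecture} is its pattern of connections.

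\subsection{Memorization}

An architecture \emph{memorizes $n$ pairs on $\X^d$} if, for all distinct
$\bz_1,\dots,\bz_n\in\X^d$ and all $y_1,\dots,y_n\in\F$, there is $\theta$ such that
$f_\theta(\bz_i)=y_i$ for all $i\in[n]$ and no overflow occurs at any input in
$\X^d$.

\subsection{Universal approximation}\label{sec:ua}

Let $f^*:[0,1]^d\to\R$ be continuous. We allow any $\varepsilon>0$ under $\F_p$ and
any $\varepsilon\ge0$ under $\F_{p,q}$. A network
\emph{$\varepsilon$-approximates} $f^*$ if, at every $\bx\in[0,1]^d\cap\F^d$, no
overflow occurs and
\[
|f_\theta(\bx)-f^*(\bx)|\le\dist(f^*(\bx),\F)+\varepsilon .
\]
The distance on the right equals the term $|f^*(\bx)-\round{f^*(\bx)}|$ of
\cite{park24} whenever the latter is finite. As there, sizes are measured by
\[
K=\min\{k\in\N:k\ge1/\delta\},\qquad
\delta=\max\{\eta,\omega_{f^*}^{-1}(\varepsilon)\}\in(0,\infty].
\]

\section{Expressive power of neural networks under $\F_p$ and $\F_{p,q}$}
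\label{sec:results}

The statements in this section hold for both formats, for all $d,n\in\N$, and for
all $f^*$ and $\varepsilon$ as in Section~\ref{sec:ua}.

\subsection{$\step$ network results}

We first state that a network can assign arbitrary values to disjoint boxes. The
proof is in Section~\ref{sec:pf-step}.

\begin{lemma}\label{lem:step}
There is a $\step$ architecture with $3$ layers and $(6d+1)n$ parameters that has
the following property. For any pairwise disjoint boxes $B_1,\dots,B_n$ in $\F^d$
and any $y_1,\dots,y_n\in\F$, some $\theta$ gives $f_\theta=y_i$ on $B_i$ for all
$i$, with no overflow on $\F^d$.
\end{lemma}

Taking the boxes to be data points or grid cells gives the next theorem; see
Section~\ref{sec:pf-theorems}.

\begin{theorem}\label{thm:step}
\emph{(i)} Some $\step$ architecture with $3$ layers and $(6d+1)n$ parameters
memorizes $n$ pairs on $\F^d$.
\emph{(ii)} Some $\step$ network with $3$ layers and $(6d+1)K^d$ parameters
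$\varepsilon$-approximates $f^*$.
\end{theorem}

\subsection{$\relu$ network results}

The key step is that two $\relu$ neurons in series compute a threshold, up to a
factor that the next layer can undo. The following lemma, proved in
Section~\ref{sec:pf-threshold}, takes the place of
\cite[Lemmas 20 and 27]{park24}.

\begin{lemma}\label{lem:threshold}
Let $t\in\D$ be isolated and let $c_t=2^{p-1}\gamma_t$. Then $2^{p-1}$, $c_t$, and
$1/c_t$ are floats. For every $x\in\D$, we have, with no overflow,
\[
h_t(x):=\relu\Big(\big((-2^{p-1})\otimes\relu((-x)\oplus t)\big)\oplus c_t\Big)
=c_t\cdot\ind{x\ge t}.
\]
\end{lemma}

This yields the $\relu$ version of Lemma~\ref{lem:step} and then the main theorem.
They are proved in Sections~\ref{sec:pf-relu} and~\ref{sec:pf-theorems}.

\begin{lemma}\label{lem:relu}
There is a $\relu$ architecture with $4$ layers and $(10d+2)n$ parameters that has
the following property. For any pairwise disjoint boxes $B_1,\dots,B_n$ in $\D^d$
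and any $y_1,\dots,y_n\in\F$, some $\theta$ gives $f_\theta=y_i$ on $B_i$ for all
$i$, with no overflow on $\D^d$.
\end{lemma}

\begin{theorem}\label{thm:relu}
\emph{(i)} Some $\relu$ architecture with $4$ layers and $(10d+2)n$ parameters
memorizes $n$ pairs on $\D^d$.
\emph{(ii)} Some $\relu$ network with $4$ layers and $(10d+2)K^d$ parameters
$\varepsilon$-approximates $f^*$.
\end{theorem}

Theorem~\ref{thm:step} contains Theorems 2, 3, 8, and 9 of \cite{park24}, and
Theorem~\ref{thm:relu} contains Theorems 5, 6, 10, and 11. The depths are the same,
$\D=\F_p$ for unbounded exponents, and the remaining quantities compare as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Park et al.\ \cite{park24} & This work\\
\midrule
Input dimension & $d\le2^p$ & any $d$\\
Formats $\F_{p,q}$ & $q\ge5$, $4\le p\le2^{q-2}+2$ & $1\le p\le2^{q-1}-3$\\
$\step$ parameters per point or cell & $6d+2$ & $6d+1$\\
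$\relu$ parameters per point or cell & $20d+2$ or $20d+5$ & $10d+2$\\
$\relu$ data: bound on $\|\bz_i\|_\infty$ & $(2-2^{-p})2^{\emax-p-2}=R/4$ & $R$\\
$\relu$, no overflow: bound on $\|\bx\|_\infty$ & $(2-2^{-p})2^{2^{q-2}-3}$ & $R$\\
\bottomrule
\end{tabular}
\end{center}

For the second row, note that $2^{q-2}+2\le2^{q-1}-3$ when $q\ge5$. In the last
row, the bound of \cite{park24} is at most $R$, because $p\le2^{q-2}+2$ gives
$\emax-p\ge2^{q-2}-3$.

\section{Proofs of results under $\F_p$ and $\F_{p,q}$}\label{sec:proofs}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:round}
Let $a,b\in\F$ and $v\in\R$.
\begin{enumerate}
\item[(a)] If $v\ge a$, then $\round v\ge a$. If $v\le a$, then $\round v\le a$.
\item[(b)] If $|b|\le1$, then $a\oplus b$ does not overflow.
\item[(c)] If $0<b\le1$, then a sum $\bigoplus$ of terms from $\{0,-b\}$ does not
overflow. It is $0$ if all terms are $0$, and it is at most $-b$ otherwise.
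\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $a$ is nearer to $v$ than any float on the far side of $a$, and overflow
only moves $v$ away from $a$. For (b), under $\F_{p,q}$ we have
$|a+b|\le\Omega+1<\Omega'$. Part (c) follows from (a) and (b) by induction on the
number of terms.
\end{proof}

The next lemma describes the complement of a box by $2d$ tests, two for each
coordinate. We write $j(k)=\lceil k/2\rceil$ for the coordinate read by the $k$-th
test.

\begin{lemma}\label{lem:tests}
Let $\X\in\{\F,\D\}$ and let $B$ be a box in $\X^d$. There are $s_k\in\{-1,0,1\}$
and isolated $t_k\in\X$, for $k\in[2d]$, such that every $\bx\in\X^d$ satisfies
\[
\bx\notin B\iff s_kx_{j(k)}\ge t_k\ \text{ for some }k\in[2d].
\]
\end{lemma}

\begin{proof}
If $\X$ has elements to the right of $J_j$, then it has a least such element
$\beta$, and $\beta$ is isolated. This is clear for the finite set $\F_{p,q}$, and
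it holds for $\F_p$ because the right endpoint of $J_j$ is nonzero. In this case use
the test $x_j\ge\beta$. Otherwise use $0\cdot x_j\ge1$, which never holds. Since
$\X=-\X$, the same argument applied to $-J_j$ and $-x_j$ handles the left side.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:pf-step}

For floats $a,b$, we have $a\ominus b\ge0$ if and only if $a\ge b$. This follows
from Lemma~\ref{lem:round}(a), since a negative difference of floats is at most
some negative float. To compare $x,t\in\F$ without overflow, put
\begin{equation}\label{eq:compare}
\ell_t(x)=(w\otimes x)\ominus wt,
\qquad\text{where $w=1$ if $|t|\le1$, and $w=\tfrac12$ otherwise.}
\end{equation}
We claim that $\ell_t(x)$ is finite and that $\step(\ell_t(x))=\ind{x\ge t}$. For
$w=1$, only finiteness remains, and it is Lemma~\ref{lem:round}(b). For
$w=\frac12$, both operands are floats of magnitude at most $\Omega/2$, so there is
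no overflow. If $|x|\ge1$, then $w\otimes x=x/2$. If $|x|<1$, then $w\otimes x$ and
$x/2$ both lie in $[-\frac12,\frac12]$, hence strictly on the same side of $t/2$.
This proves the claim.

For a box $B$ with the tests of Lemma~\ref{lem:tests}, Lemma~\ref{lem:round}(c)
gives
\[
\chi_B(\bx):=\step\Big(\bigoplus_{k=1}^{2d}(-1)\otimes
\step\big(\ell_{t_k}(s_kx_{j(k)})\big)\Big)=\ind{\bx\in B},
\]
where $s_k$ is absorbed into the first-layer weight. Let
$f_\theta=\bigoplus_{i=1}^n y_i\otimes\chi_{B_i}$. At most one term is nonzero, so
this sum is exact and equals $y_i$ on $B_i$. Each box uses $4d$, $2d$, and $1$
parameters in the three layers, and the connections depend only on $d$ and $n$.
\qed

\subsection{Proof of Lemma~\ref{lem:threshold}}\label{sec:pf-threshold}

All powers of two belong to $\F_p$. Under $\F_{p,q}$ we have
$c_t=2^{p-1}\eta=2^{-\emax}$, so $2^{p-1}$, $c_t$, and $1/c_t$ are powers of two in
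$[\eta,\Omega]$ and hence floats.

Let $r=\relu((-x)\oplus t)$; we use Lemma~\ref{lem:round}(a) throughout. If
$x\ge t$, then $r=0$, so $h_t(x)=c_t$. If $x<t$, then $t-x\ge\gamma_t$, so
$r\ge\gamma_t$. Hence $(-2^{p-1})\otimes r\le-c_t$ and $h_t(x)=0$.

Under $\F_{p,q}$, the number $2R=2^{1-p}\Omega$ is a float and $|t-x|\le2R$. Thus
$(-x)\oplus t\in[-2R,2R]$ and $(-2^{p-1})\otimes r\in[-\Omega,0]$. Adding the
positive float $c_t$ to the latter stays in $[-\Omega,\Omega]$, so nothing
overflows. \qed

\subsection{Proof of Lemma~\ref{lem:relu}}\label{sec:pf-relu}

For a box $B$ in $\D^d$ with the tests of Lemma~\ref{lem:tests}, define
\[
\chi_B(\bx)=\relu\Big(\Big(\bigoplus_{k=1}^{2d}(-1/c_{t_k})\otimes
h_{t_k}(s_kx_{j(k)})\Big)\oplus1\Big),
\]
where the $k$-th neuron of the first layer has weight $-s_k$ and bias $t_k$. Let
$\bx\in\D^d$. By Lemma~\ref{lem:threshold}, the $k$-th term is $-1$ if the $k$-th
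test holds and $0$ otherwise. By Lemma~\ref{lem:round}(c), the sum is $0$ on $B$ and
at most $-1$ off $B$. So $\chi_B(\bx)=\ind{\bx\in B}$, with no overflow.

Let $f_\theta=\bigoplus_{i=1}^n y_i\otimes\chi_{B_i}$. At most one term is nonzero,
so this sum is exact and equals $y_i$ on $B_i$. Each box uses $4d$, $4d$, $2d+1$,
and $1$ parameters in the four layers, and the connections depend only on $d$
and~$n$. \qed

\subsection{Proof of Theorems~\ref{thm:step} and~\ref{thm:relu}}
\label{sec:pf-theorems}

By Lemmas~\ref{lem:step} and~\ref{lem:relu}, it remains to choose the boxes and
their values.

\paragraph{Memorization.}
Let $B_i$ be the product of the one-point intervals $\{z_{i,j}\}$, $j\in[d]$. Under
$\F_p$, replace each factor $\{0\}$ by $[-\rho,\rho]$, where $\rho>0$ is smaller than
the magnitude of every nonzero coordinate in the dataset. These boxes are pairwise
disjoint and $\bz_i\in B_i$. Giving $B_i$ the value $y_i$ proves (i).

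\paragraph{Approximation.}
Cut $\R$ into $K$ intervals at $1/K,\dots,(K-1)/K$, assigning each cut point to the
interval on its right. The products of these intervals give $K^d$ disjoint boxes
that cover $[0,1]^d\cap\F^d$. Let $C$ be the intersection of one of these boxes with
$[0,1]^d$. If $C$ is empty, give the box the value $0$. Otherwise, we claim that
\begin{equation}\label{eq:osc}
|f^*(\bx)-f^*(\bx')|\le\varepsilon\qquad\text{for all }\bx,\bx'\in C.
\end{equation}
Suppose first that $\delta=\omega_{f^*}^{-1}(\varepsilon)$. Since $1/K\le\delta$,
the inequality holds for any two points of $[0,1]^d$ at distance less than $1/K$.
By continuity it also holds at distance $1/K$, which gives \eqref{eq:osc}. In the
remaining case, $\F=\F_{p,q}$ and $1/K=\eta$. Each interval then contains only one
multiple of $\eta$ in $[0,1]$, except the last, which contains $1-\eta$ and $1$. But
$1-\eta$ is not a float, as the float preceding $1$ is $1-2^{-p-1}<1-\eta$. So $C$
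is a single point and \eqref{eq:osc} holds again.

Let $m=\frac12(\inf_Cf^*+\sup_Cf^*)$, and give the box a value $y\in\F$ nearest to
$m$. For $\bx\in C$, \eqref{eq:osc} gives $|m-f^*(\bx)|\le\varepsilon/2$, and
therefore
\[
|y-f^*(\bx)|\le\dist(m,\F)+\varepsilon/2\le\dist(f^*(\bx),\F)+\varepsilon .
\]
This proves (ii). \qed

\section{Discussions}\label{sec:discussions}

The proof of Theorem~\ref{thm:relu} hardly depends on how the machine rounds.
Suppose that $d\le2^p$, as in \cite{park24}. Every partial sum in the third layer,
in any order of summation, is then an integer in $[-2^{p+1},1]$ and hence a float.
So parts (b) and (c) of Lemma~\ref{lem:round} are not needed. The same networks thus
work for every order of summation and for every rounding rule that satisfies
part~(a). This includes directed rounding, and stochastic rounding to one of the two
neighboring floats.

In the other direction, rounding to nearest lets us drop the bound $R$ on the
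inputs. That bound comes from the weight $2^{p-1}$, and a rounding error can supply
this amplification instead. Adding and then subtracting a large constant is a
classical way to provoke such an error \cite{muller18}. Rounding errors are used as
a source of expressive power in \cite{hwang25,hwang25interval}, and representability
on all of $\F_{p,q}^d$ is known \cite{park26depth}. The point of the next statement
is the parameter count together with the absence of overflow.

\begin{proposition}\label{prop:full}
Under $\F_{p,q}$, Lemma~\ref{lem:relu} and Theorem~\ref{thm:relu}(i) hold with $\F$
in place of $\D$, using $4$ layers and $(10d+4)n+2$ parameters.
\end{proposition}

\begin{proof}
Negating the weight and the bias in \eqref{eq:compare} computes $-\ell_t(x)$. The
value $r=\relu(-\ell_t(x))$ is $0$ if $x\ge t$ and lies in $[\eta,\Omega]$ otherwise.
Hence $g_t(x):=\relu((-r)\oplus\eta)=\eta\cdot\ind{x\ge t}$ for all $x,t\in\F$. Let
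$P=2^{p+1}$. For a box $B$ in $\F^d$ with the tests of Lemma~\ref{lem:tests}, set
\[
S=\bigoplus_{k=1}^{2d}(-2^{\emax})\otimes g_{t_k}(s_kx_{j(k)}),\qquad
a=S\ominus\tfrac12,\qquad
\chi_B(\bx)=\relu\big((a\oplus P)\ominus(P-1)\big).
\]
The terms of $S$ lie in $\{0,-2^{1-p}\}$, so $S$ and $a$ are finite by
Lemma~\ref{lem:round}. Note that $P-1$ and $P$ are consecutive floats. On $B$, we
have $a=-\frac12$, the tie $P-\frac12$ rounds to $P$, and $\chi_B=1$. Off $B$, $a$ is
at most the float $-\frac12-2^{1-p}$, so $a\oplus P\le P-1$ and $\chi_B=0$.

Since $a<0<P$, the sum $a\oplus P$ is finite, and its rounding error is at most
$\Omega'-\Omega$. Thus
\[
1\ge(a\oplus P)-(P-1)\ge a+1-(\Omega'-\Omega)>-\Omega',
\]
so the last subtraction does not overflow either.

The constants $-\frac12$ and $P$ are weights on two extra neurons placed last in the
second layer. These neurons have bias $1$ and no inputs, and all boxes share them.
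They cost two parameters, plus two for each box. The output layer and the choice of
boxes are unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given a short, self-contained proof of the memorization and universal
approximation theorems of \cite{park24}, under weaker hypotheses and with smaller
networks (Theorems~\ref{thm:step} and~\ref{thm:relu}). When a threshold is computed
by composing two $\relu$s rather than subtracting them, the size of a rounding error
no longer matters. Overflow is avoided by splitting the factor $1/\eta$ between two
layers.

\end{document}
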